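# A Sharp Square-Root Law for the Concentration of the Sample Maximum Diversification Return Portfolio under Normal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-only maximum diversification return portfolio tends to hold few assets. We show that estimation error forces this, whatever the true covariance matrix. Suppose the portfolio is computed from the sample covariance of $T$ independent, identically distributed normal return vectors on $n$ assets, where $T\to\infty$, $n/\sqrt T\to\infty$, and $\log n=T^{o(1)}$. We prove that the supremum, over all positive definite covariance matrices, of the expected number of active assets is asymptotic to $\lambda=2\sqrt{T\log(n/\sqrt T)}$. The worst-case upper tail has the exponential rate of a Poisson variable with mean $\lambda$. Uncorrelated assets of equal variance are asymptotically extremal in both statements. A bound of order $\sqrt{T\log n}$ holds for all $n\ge2$ and $T\ge1$ when the standardized returns are sub-Gaussian and have a smooth positive density with sub-Gaussian score. The proofs combine the spherical embedding of the portfolio with a determinant inequality for simplices that contain the origin.

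**Key words.** maximum diversification return, long-only portfolio, portfolio concentration, Rao's quadratic entropy, smallest enclosing ball, Hadamard product

**MSC codes.** 91G10, 60D05, 90C20, 15A45

## 1. Introduction.

The diversification return of Booth and Fama [3], also called the excess growth rate, was studied as an investment objective by Maeso and Martellini [14]. Qi [17] recognized it as a Rao quadratic entropy and described its maximizer through a spherical embedding of the assets. Qi also asked when the maximizer is long-only, and pointed out that imposing this constraint leaves rather few assets in the portfolio.

Such concentration does not follow from the objective alone, since some covariance matrices make equal weights optimal. In practice, however, the covariance matrix is estimated. This paper determines how many assets the estimated portfolio can hold in the most favorable normal market. Up to a logarithmic factor, the answer is the square root of the sample size.

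### 1.1. The sample portfolio.

Consider $n\ge2$ assets with covariance matrix $V\succ0$, and let $\Delta:=\{\mathbf w\ge0:\mathbf 1_n^\top\mathbf w=1\}$. The diversification return is

$$\mathrm{DR}(\mathbf w):=\frac12\Big(\sum_i w_iV_{ii}-\mathbf w^\top V\mathbf w\Big).\tag{1.1}$$

Following [17], its maximizer under $\mathbf 1_n^\top\mathbf w=1$ is called the MDRP, and its maximizer $\mathbf w_L^*$ over $\Delta$ is called the ℓMDRP.

Let $\mathbf r_1,\dots,\mathbf r_T$ be independent and identically distributed (i.i.d.) centered returns with covariance $V$. Put $\widehat V:=T^{-1}\sum_s\mathbf r_s\mathbf r_s^\top$. For normal returns with unknown mean, the usual sample covariance of $T+1$ observations has the same law. Let $\widehat{\mathrm{DR}}$ be (1.1) with $\widehat V$ in place of $V$. We study

$$\widehat{\mathbf w}:=\arg\max_{\mathbf w\in\Delta}\widehat{\mathrm{DR}}(\mathbf w),\qquad S:=\{i:\widehat w_i>0\},\qquad N:=|S|.\tag{1.2}$$

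The maximizer is almost surely unique when the returns have a density. Since $1/\|\widehat{\mathbf w}\|^2\le N$, an upper bound on $N$ also bounds the effective number of assets given by the Herfindahl index.

Unless stated otherwise, limits are taken along any sequence of pairs $(n,T)$ with

$$T\to\infty,\qquad n/\sqrt T\to\infty,\qquad \log n=T^{o(1)}.\tag{1.3}$$

This includes $n$ proportional to $T^a$ for every $a>1/2$. We write

$$\nu:=\log(n/\sqrt T),\qquad \lambda:=2\sqrt{T\nu}.$$

Under (1.3), $\lambda=T^{1/2+o(1)}$ and $\lambda=o(n)$.

### 1.2. Earlier work and main results.

The ℓMDRP is dual to a smallest enclosing ball problem [8], and its active assets lie on the boundary of that ball. In ecology, Pavoine, Ollier, and Pontier [16] noted that maximizing Rao's entropy can discard most species. Ding and Qi [7] derived the efficient frontier for the diversification return. Campbell and Wong [5] studied the maximization of its exact logarithmic version. These works take the input as known, as does the count of active assets in a one-factor minimum variance portfolio in [12].

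For (1.2), the only earlier bound we know that holds for every $V$ is Carathéodory's, $N\le\min\{n,T+1\}$. It says nothing when $n\le T$. Core-set theorems [1] give sparse approximate solutions but do not bound the support of the exact one. Henze and Klatt [10] and Henze [9] count boundary points for i.i.d. spherically symmetric samples in fixed dimension. In our problem the dimension is $T$, and the points are arbitrarily correlated.

We prove the following.

(i) For normal returns, under (1.3), and for each fixed $x>1$,
$$\sup_{V\succ0}\mathbb E N=(1+o(1))\lambda,\qquad \sup_{V\succ0}\mathbb P(N\ge x\lambda)=e^{-(x\log x-x+1+o(1))\lambda}.$$
This is our main result, Theorem 4.2. No factor structure or bound on the condition number is assumed. For $n=T$, it replaces the bound $T$ by the sharp value $\sqrt{2T\log T}$.

(ii) Suppose the standardized returns have a positive $C^1$ density, and that they and their score are sub-Gaussian with constant $\kappa\ge1$. Then $\mathbb EN\le C\kappa^2\sqrt{T\log n}$ for all $n$, $T$, and $V$ (Theorem 4.1). Sub-Gaussian tails alone do not suffice (Example 4.1).

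(iii) For normal returns with $n\to\infty$ and $T=o(n^2)$, the probability that the unconstrained sample MDRP is long-only tends to zero uniformly in $V$ (Corollary 5.1).

The proof moves the data along the gradient of the optimal value, after a recentering. This map is injective. We show that each active asset, apart from two, contributes a definite factor to its Jacobian, regardless of the correlations. Samples with many active assets are therefore expanded so much that they must be rare.

The infinitesimal form of this argument uses Stein's identity [21], which also underlies degrees-of-freedom formulas such as those in [19]. Our Jacobian bound is an affine counterpart of Oppenheim's inequality [11]. The integral that it leads to is a Shtarkov integral. We estimate it through covering numbers and local Gaussian widths, an approach developed by Mourtada [15] for Gaussian location families.

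### 1.3. Organization.

Section 2 collects geometric and probabilistic background. Section 3 proves the determinant inequality and the Jacobian bound. Section 4 establishes the square-root law, section 5 gives three applications, and section 6 concludes.

**Notation.** Vectors are boldfaced. We use $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the trace inner product and its norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The Hadamard and Kronecker products are $\circ$ and $\otimes$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Gaussian width of a bounded set $\mathcal Q$ is $\omega(\mathcal Q):=\mathbb E\sup_{\Theta\in\mathcal Q}\langle H,\Theta\rangle$, where $H$ has independent standard normal entries.

## 2. Background on enclosing balls and Gaussian processes.

Write $\mathbf r_s=V^{1/2}\mathbf g_s$, and let $G\in\Re^{T\times n}$ have rows $\mathbf g_s^\top$. Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $V^{1/2}$. They are affinely independent and, up to a similarity, are the embedding points of [17]. For $\mathbf w\in\Delta$, define

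$$\bar{\mathbf a}_{\mathbf w}:=\sum_iw_i\mathbf a_i,\qquad \Sigma_{\mathbf w}:=\sum_iw_i\mathbf a_i\mathbf a_i^\top-\bar{\mathbf a}_{\mathbf w}\bar{\mathbf a}_{\mathbf w}^\top\succeq0.$$

With $\mathbf y_i:=G\mathbf a_i$, we have

$$\mathrm{DR}(\mathbf w)=\tfrac12\operatorname{tr}\Sigma_{\mathbf w},\qquad 2T\,\widehat{\mathrm{DR}}(\mathbf w)=\langle G^\top G,\Sigma_{\mathbf w}\rangle=\sum_iw_i\|\mathbf y_i-G\bar{\mathbf a}_{\mathbf w}\|^2.\tag{2.1}$$

By the KKT conditions, $\mathbf w$ solves (1.2) exactly when it is supported on points $\mathbf y_i$ farthest from $G\bar{\mathbf a}_{\mathbf w}$. In that case $G\bar{\mathbf a}_{\mathbf w}$ is the center of the unique smallest ball containing all the $\mathbf y_i$; see [8]. The same relation holds between $\mathbf w_L^*$ and the $\mathbf a_i$.

Translating the $\mathbf a_i$ does not change $\Sigma_{\mathbf w}$, and rescaling $V$ does not change the portfolios. We therefore take the smallest ball containing the $\mathbf a_i$ to be the unit ball:

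$$\|\mathbf a_i\|\le1,\qquad \bar{\mathbf a}_{\mathbf w_L^*}=0,\qquad \operatorname{tr}\Sigma_{\mathbf w_L^*}=1.\tag{2.2}$$

**Lemma 2.1.** *There is an open set $\mathcal G\subset\Re^{T\times n}$ of full Lebesgue measure on which the following hold.*

(i) *The portfolio $\widehat{\mathbf w}$ is unique, and $S$ indexes exactly the points $\mathbf y_i$ on the boundary of the smallest ball. These points are affinely independent, and $2\le N\le T+1$.*

(ii) *The set $S$ is locally constant, and $\widehat{\mathbf w}$ is smooth in $G$.*

*Proof.* Let $\mathcal G$ be the set on which every subfamily of at most $T+1$ points $\mathbf y_i$ is affinely independent and has no further $\mathbf y_j$ on its smallest circumscribed sphere. These conditions are open, invariant under translation, and true for almost every configuration. The linear map $G\mapsto(\mathbf y_i-\mathbf y_1)_{i\ge2}$ is onto, so $\mathcal G$ has full measure.

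By Carathéodory's theorem, the center of the smallest ball is a strictly positive convex combination of affinely independent boundary points. The boundary is then their smallest circumscribed sphere, so it contains no other $\mathbf y_j$. This gives (i).

The barycentric coordinates of the circumcenter of these points are smooth in $G$. After a small perturbation they remain positive, and the other points remain strictly inside the ball. The KKT conditions then give (ii). ∎

For $G\in\mathcal G$ and $i\in S$, write

$$\Sigma=\Sigma(G):=\Sigma_{\widehat{\mathbf w}},\qquad \mathbf b_i:=\mathbf a_i-\bar{\mathbf a}_{\widehat{\mathbf w}},\qquad \mathbf z_i:=G\mathbf b_i.$$

Thus $\sum_i\widehat w_i\mathbf z_i=0$ and $\|\mathbf z_i\|^2=\langle G^\top G,\Sigma\rangle$. Define

$$\mathcal E_\varepsilon:=\big\{G\in\mathcal G:\ |\mathbf a_i^\top(G^\top G/T-I)\mathbf a_j|\le\varepsilon\ \text{ for all } i,j\big\}.$$

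**Lemma 2.2.** *On $\mathcal E_\varepsilon$, we have $\|\bar{\mathbf a}_{\widehat{\mathbf w}}\|^2\le3\varepsilon$ and $\|\mathbf b_i\|^2\ge1-5\varepsilon$ for all $i\in S$.*

*Proof.* The inequality defining $\mathcal E_\varepsilon$ extends to pairs of points in $\operatorname{conv}\{\mathbf a_i\}$. Put $R^2:=\langle G^\top G,\Sigma\rangle/T$. Comparison with $\mathbf w_L^*$ and (2.2) give $R^2\ge1-\varepsilon$. On the other hand,

$$R^2\le\operatorname{tr}\Sigma+2\varepsilon\le1-\|\bar{\mathbf a}_{\widehat{\mathbf w}}\|^2+2\varepsilon,\qquad R^2=\|G\mathbf b_i\|^2/T\le\|\mathbf b_i\|^2+4\varepsilon.\qquad∎$$

We use the following published results.

**Lemma 2.3.** *Let $H$ be standard normal in a Euclidean space.*

(i) (Vitale [24].) *For every finite set $\mathcal F$,*
$$\mathbb E\max_{\Xi\in\mathcal F}\exp\big(\langle H,\Xi\rangle-\tfrac12\langle\Xi,\Xi\rangle\big)\le e^{\omega(\mathcal F)}.$$

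(ii) (Sudakov–Fernique [23, sect. 7.2].) *If $f$ is a $b$-Lipschitz map from $\mathcal Q$ to a Euclidean space, then $\omega(f(\mathcal Q))\le b\,\omega(\mathcal Q)$.*

(iii) (Šidák [20].) *For any $A_1,\dots,A_n$ and $\tau>0$,*
$$\mathbb P\big(\max_i|\langle H,A_i\rangle|\le\tau\big)\ge\prod_i\mathbb P(|\langle H,A_i\rangle|\le\tau).$$

(iv) (Gaussian concentration [4, Thm. 5.6].) *If $d$ is real-valued and $1$-Lipschitz, then $\mathbb P(d(H)\le\mathbb Ed(H)-u)\le e^{-u^2/2}$ for $u\ge0$.*

(v) (Bernstein [23, sects. 2.7–2.8].) *Let $(\xi_s,\zeta_s)$ be independent pairs whose entries have $\psi_2$-norm at most $\kappa$. For a fixed nonzero vector $\mathbf v$ and $u>0$,*
$$\mathbb P\Big(\Big|\sum_sv_s(\xi_s\zeta_s-\mathbb E\xi_s\zeta_s)\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\kappa^4\|\mathbf v\|^2},\frac u{\kappa^2\|\mathbf v\|_\infty}\Big\}\Big).$$

## 3. Active assets and volume expansion.

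Everything in this section is deterministic. We compute how the portfolio responds to the data and then bound that response from below in terms of $N$.

### 3.1. Sensitivity of the portfolio.

For affinely independent points $\mathbf z_1,\dots,\mathbf z_m$ with Gram matrix $K$, let

$$L:=U(U^\top KU)^{-1}U^\top,\tag{3.1}$$

where the columns of $U$ form a basis of $\mathbf 1_m^\perp$. Affine independence gives $U^\top KU\succ0$, and $L$ does not depend on the basis. For $G\in\mathcal G$, we use this notation for the points $\mathbf z_i$, $i\in S$.

**Lemma 3.1.** *At $G\in\mathcal G$, the derivative $\dot\Sigma$ of $\Sigma$ in a direction $\dot G$ satisfies*

$$G\dot\Sigma=\sum_{i,j\in S}L_{ij}\,\langle\mathbf z_j\mathbf b_j^\top,\dot G\rangle\,\mathbf z_i\mathbf b_i^\top.\tag{3.2}$$

*Proof.* The derivative $\dot{\mathbf w}$ of the active weights sums to zero. Hence $\dot{\mathbf z}_i=\dot G\mathbf b_i-\sum_j\dot w_j\mathbf z_j$. The norms $\|\mathbf z_i\|$ remain equal to each other, so

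$$\langle\mathbf z_i\mathbf b_i^\top,\dot G\rangle-(K\dot{\mathbf w})_i$$

does not depend on $i$. Multiplying by $U^\top$ and solving gives $\dot w_i=\sum_jL_{ij}\langle\mathbf z_j\mathbf b_j^\top,\dot G\rangle$. Finally, $\Sigma=\sum_i\widehat w_i\mathbf b_i\mathbf b_i^\top$ and $\sum_i\widehat w_i\mathbf b_i=0$ imply $\dot\Sigma=\sum_i\dot w_i\mathbf b_i\mathbf b_i^\top$. ∎

### 3.2. A determinant inequality.

Oppenheim's inequality states that $\det(K\circ B)\ge\det K\prod_iB_{ii}$ for $K,B\succeq0$. It is vacuous here because $K$ is singular. The following substitute works on $\mathbf 1_m^\perp$ and uses the positivity of the weights.

**Theorem 3.2.** *Let $\mathbf z_1,\dots,\mathbf z_m$, $m\ge2$, be affinely independent. Suppose $\sum_iw_i\mathbf z_i=0$ for some positive weights summing to one. Let $B\succeq0$ satisfy $B_{ii}\ge\beta\ge0$ for all $i$. Then, for all $t\ge0$,*

$$\det\big(I+tL(K\circ B)\big)\ge(1+t\beta)^{m-2}.\tag{3.3}$$

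*In particular, $\operatorname{tr}(L(K\circ B))\ge(m-2)\beta$.*

*Proof.* Let $D:=\operatorname{Diag}(\sqrt{w_1},\dots,\sqrt{w_m})$. Let $O$ have orthonormal columns spanning $(D\mathbf 1_m)^\perp$. Take $U=DO$ in (3.1) and put $K_0:=U^\top KU$. Since $K\mathbf w=0$, we have $DKD=OK_0O^\top$.

Write $B=\sum_{r=1}^m\mathbf v_r\mathbf v_r^\top$, and set $D_r:=\operatorname{Diag}(\mathbf v_r)$ and $M_r:=O^\top D_rO$. Then $K\circ B=\sum_rD_rKD_r$. Because diagonal matrices commute, $U^\top(K\circ B)U=\sum_rM_rK_0M_r$. Thus

$$\det\big(I+tL(K\circ B)\big)=\frac{\det\big(K_0+t\sum_rM_rK_0M_r\big)}{\det K_0}.\tag{3.4}$$

We combine the $M_r$ into one symmetric matrix using anticommuting matrices, a device familiar from [22]. Let $q:=2^m$ and

$$\gamma_r:=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(r-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(m-r)}.$$

These symmetric matrices satisfy $\gamma_r\gamma_s+\gamma_s\gamma_r=2\delta_{rs}I_q$, so $\operatorname{tr}(\gamma_r\gamma_s)=q\delta_{rs}$. Put

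$$\mathcal D:=\sum_rD_r\otimes\gamma_r,\qquad \mathcal M:=\sum_rM_r\otimes\gamma_r,\qquad \mathcal K:=K_0\otimes I_q.$$

We have $\mathcal D^2=\operatorname{Diag}(B_{11},\dots,B_{mm})\otimes I_q$. Hence all $mq$ eigenvalues of $\mathcal D$ have modulus at least $\sqrt\beta$. The matrix $\mathcal M$ is the compression of $\mathcal D$ to a subspace of codimension $q$. By Cauchy interlacing, at most $q$ such eigenvalues are lost on each side of zero. Therefore

$$\det(I+t\mathcal M^2)\ge(1+t\beta)^{(m-2)q}.$$

The matrix $\mathcal A:=\mathcal K+t\mathcal M\mathcal K\mathcal M$ is the average of the two Hermitian positive definite matrices $(I\pm\mathrm i\sqrt t\mathcal M)\mathcal K(I\mp\mathrm i\sqrt t\mathcal M)$. Each has determinant $\det\mathcal K\det(I+t\mathcal M^2)$. Concavity of $\log\det$ gives

$$\det\mathcal A\ge(\det K_0)^q(1+t\beta)^{(m-2)q}.\tag{3.5}$$

Let $\mathcal A_j:=(I\otimes\mathbf e_j)^\top\mathcal A(I\otimes\mathbf e_j)$, where $\mathbf e_1,\dots,\mathbf e_q$ is the standard basis. These principal submatrices partition the indices of $\mathcal A$, and their average is $K_0+t\sum_rM_rK_0M_r$. Fischer's inequality [11] and concavity yield

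$$\det\mathcal A\le\prod_{j=1}^q\det\mathcal A_j\le\det\Big(K_0+t\sum_rM_rK_0M_r\Big)^q.$$

Together with (3.4) and (3.5), this proves (3.3). Differentiating at $t=0$ gives the trace bound. ∎

The exponent $m-2$ is optimal. For a centered regular simplex with unit vertices and $B=K$, the trace equals $m-2$.

### 3.3. An expanding map.

**Proposition 3.3.** *Fix $t>0$ and a symmetric matrix $\Sigma_0$. Define*

$$P(G):=I+t(\Sigma(G)-\Sigma_0),\qquad \Phi(G):=GP(G).$$

*On the open set $\{G\in\mathcal G:P(G)\succ0\}$, the map $\Phi$ is smooth and injective, and*

$$\det\Phi'(G)\ge(\det P)^T(1+t\beta)^{N-2},\qquad \beta:=\min_{i\in S}\mathbf b_i^\top P^{-1}\mathbf b_i.$$

*Proof.* Take $G_1\ne G_2$ in this set, with corresponding matrices $P_1,P_2$. Expansion gives

$$\begin{aligned}2\langle\Phi(G_1)-\Phi(G_2),G_1-G_2\rangle={}&t\langle\Sigma(G_1)-\Sigma(G_2),G_1^\top G_1-G_2^\top G_2\rangle\\&+\langle P_1+P_2,(G_1-G_2)^\top(G_1-G_2)\rangle.\end{aligned}$$

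The first term is nonnegative because each portfolio is optimal for its own data. The second is positive. Hence $\Phi$ is injective.

Its derivative is $\dot G\mapsto\dot GP+tG\dot\Sigma$. The operator $\dot G\mapsto\dot GP$ has determinant $(\det P)^T$. Moreover,

$$\langle\mathbf z_i\mathbf b_i^\top,\mathbf z_j\mathbf b_j^\top P^{-1}\rangle=K_{ij}B_{ij},\qquad B_{ij}:=\mathbf b_i^\top P^{-1}\mathbf b_j.$$

By (3.2) and the identity $\det(I+XY)=\det(I+YX)$,

$$\det\Phi'(G)=(\det P)^T\det(I+tL(K\circ B)).$$

Theorem 3.2 completes the proof. ∎

## 4. The square-root law.

We begin with a bound that needs only the trace form of Theorem 3.2. We then use the full determinant to obtain the sharp law for normal returns.

### 4.1. Returns with a smooth density.

**Theorem 4.1.** *Suppose $\mathbf g:=V^{-1/2}\mathbf r_1$ has a positive $C^1$ density $p$, with score $\mathbf f:=-\nabla\log p(\mathbf g)$. Suppose that, for some $\kappa\ge1$ and all unit vectors $\mathbf u$,*

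$$\|\mathbf u^\top\mathbf g\|_{\psi_2}\le\kappa,\qquad\|\mathbf u^\top\mathbf f\|_{\psi_2}\le\kappa.$$

*Then $\mathbb EN\le C\kappa^2\sqrt{T\log n}$ for all $n\ge2$, $T\ge1$, and $V\succ0$.*

*Proof.* The function $\phi(G):=\frac12\max_{\mathbf w\in\Delta}\langle G^\top G,\Sigma_{\mathbf w}\rangle$ is convex. On $\mathcal G$ its gradient is $G\Sigma$, whose Frobenius norm is at most $\|G\|_F$. By (3.2), its Laplacian there is

$$T\operatorname{tr}\Sigma+\operatorname{tr}(L(K\circ B)),\qquad B_{ij}:=\mathbf b_i^\top\mathbf b_j.$$

The distributional Laplacian of $\phi$ is a nonnegative measure, so it dominates this function.

Let $F$ be the matrix whose rows are the scores of the rows of $G$. Integrate by parts against the density of $G$ times $\chi(G/R)$, where $\chi\ge0$ is a smooth cutoff equal to one near zero. Letting $R\to\infty$, Fatou's lemma and dominated convergence give

$$\mathbb E\big[T\operatorname{tr}\Sigma+\operatorname{tr}(L(K\circ B))\big]\le\mathbb E\langle G\Sigma,F\rangle.$$

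Theorem 3.2 now implies

$$\mathbb E\Big[(N-2)\min_{i\in S}\|\mathbf b_i\|^2\Big]\le\mathbb E\langle G^\top F-TI,\Sigma\rangle.\tag{4.1}$$

Integration by parts also gives $\mathbb E\,\mathbf g\mathbf f^\top=I$. By the definition of $\Sigma_{\mathbf w}$, Lemma 2.3(v), and a union bound, the right side of (4.1) is at most

$$2\,\mathbb E\max_{i,j}|\mathbf a_i^\top(G^\top F-TI)\mathbf a_j|\le C\kappa^2\big(\sqrt{T\log n}+\log n\big).$$

Let $c_0$ be a small absolute constant. If $\kappa^4\log n\ge c_0T$, the theorem follows from $N\le2T$. Otherwise $\log n\le T$, and Lemma 2.3(v) gives

$$\mathbb P(\mathcal E_{1/10}^c)\le2n^2e^{-cT/\kappa^4}\le C\kappa^2/\sqrt T.$$

This event contributes at most $C\kappa^2\sqrt T$ to $\mathbb EN$. On $\mathcal E_{1/10}$, Lemma 2.2 gives $\min_i\|\mathbf b_i\|^2\ge1/2$, so (4.1) bounds the remaining contribution. ∎

For instance, $\kappa$ does not depend on $n$ if the coordinates of $\mathbf g$ are independent copies of a fixed standardized finite mixture of nondegenerate normal laws. Some assumption beyond light tails is necessary.

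**Example 4.1.** Let $n=\lfloor T^{3/5}\rfloor$, and let all returns be independent symmetric signs. Put $E:=\widehat V-I$. With probability tending to one, $\|E\|\le C\sqrt{n/T}$ by [23, Thm. 4.6.1], and $\|E\mathbf 1_n\|_\infty\le C\sqrt{n\log n/T}$ by Lemma 2.3(v). Since $n^{3/2}/T\to0$, every entry of

$$\widehat V^{-1}\mathbf 1_n=\mathbf 1_n-E\mathbf 1_n+E^2\widehat V^{-1}\mathbf 1_n$$

is then $1+o(1)$. The sample minimum variance portfolio therefore has only positive weights. It equals $\widehat{\mathbf w}$ because $\widehat V_{ii}=1$ for all $i$. Hence $N=n\gg\sqrt{T\log n}$.

The same estimates hold for standard normal returns. The long-only sample minimum variance portfolio then still holds all $n$ assets, so it obeys no such square-root law.

### 4.2. Normal returns.

**Theorem 4.2.** *Let the returns be i.i.d. $\mathcal N(0,V)$, and assume (1.3). Put $\lambda=2\sqrt{T\log(n/\sqrt T)}$. Then the following hold.*

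(i) $\displaystyle\sup_{V\succ0}\mathbb EN=(1+o(1))\lambda$.

(ii) *For every fixed $x>1$,*
$$\sup_{V\succ0}\mathbb P(N\ge x\lambda)=\exp\big(-(x\log x-x+1+o(1))\lambda\big).$$

(iii) *Both statements remain true with the supremum replaced by the value at $V=I$.*

We prove the upper bounds here and the lower bounds in subsection 4.3. All error terms are uniform in $V$. Set

$$\varepsilon:=T^{-1/5},\qquad \mathcal E:=\mathcal E_\varepsilon\cap\{\|G\|_F^2\le2nT\}.$$

Lemma 2.3(v) and (1.3) give, for large $T$,

$$\mathbb P(\mathcal E^c)\le e^{-cT^{3/5}}.\tag{4.2}$$

The first lemma divides the possible values of $\Sigma$ into a few sets of small width. Local widths of convex hulls were estimated up to constants in [2]. Here we need the leading constant.

**Lemma 4.3.** *The set $\{\Sigma(G):G\in\mathcal E_\varepsilon\}$ is covered by $e^{o(\lambda)}$ sets of the form $\Sigma_0+\mathcal Q$, where $\Sigma_0$ is symmetric and $\mathcal Q$ is a compact set of symmetric matrices with*

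$$\max_{\Theta\in\mathcal Q}\|\Theta\|_F\le4\varepsilon,\qquad\omega(\mathcal Q)\le(1+o(1))\sqrt{2\nu}.$$

*Proof.* Let $A_i:=\mathbf a_i\mathbf a_i^\top$ and $k:=\lceil\sqrt T/\nu\rceil$. For large $T$, we have $k\le n/2$, $k^{-1/2}\le\varepsilon$, and $\log(n/k)\le\nu+\log\nu$.

We use Maurey's sampling argument. An average of $k$ matrices $A_i$, drawn independently with probabilities $w_i$, has mean squared distance at most $1/k$ from $\sum_iw_iA_i$. So some such average $\Sigma_0$ lies within distance $k^{-1/2}$. The number of possible averages is at most

$$\binom{n+k-1}k\le(2en/k)^k=e^{O(\sqrt T)}=e^{o(\lambda)}.$$

For each $\Sigma_0$, take $\mathcal Q:=\mathcal Q_1-\mathcal Q_2$, where

$$\begin{aligned}\mathcal Q_1&:=\{\Theta\in\operatorname{conv}\{A_i\}-\Sigma_0:\ \|\Theta\|_F\le k^{-1/2}\},\\ \mathcal Q_2&:=\{\mathbf u\mathbf u^\top:\ \mathbf u\in\operatorname{conv}\{\mathbf a_i\},\ \|\mathbf u\|^2\le3\varepsilon\}.\end{aligned}$$

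The norm bound is immediate, and Lemma 2.2 gives the covering property. Also $\omega(\mathcal Q)=\omega(\mathcal Q_1)+\omega(\mathcal Q_2)$. By Lemma 2.3(ii),

$$\omega(\mathcal Q_2)\le2\sqrt{3\varepsilon}\sqrt{2\log n}=o(1).$$

For $\mathcal Q_1$, put $\tau:=\sqrt{2\log(n/k)}$. Let $d(H)$ be the distance from $H$ to the set $\{Y:\max_i|\langle Y,A_i\rangle|\le\tau\}$. Each constraint fails at $H$ with probability at most $e^{-\tau^2/2}=k/n$. Lemma 2.3(iii) and (iv) yield

$$e^{-2k}\le(1-k/n)^n\le\mathbb P(d(H)=0)\le e^{-(\mathbb Ed(H))^2/2}.$$

Thus $\mathbb Ed(H)\le2\sqrt k$. Every $\Theta\in\frac12(\mathcal Q_1-\mathcal Q_1)$ lies in $\operatorname{conv}\{\pm A_i\}$ and has norm at most $k^{-1/2}$. It therefore satisfies $\langle H,\Theta\rangle\le\tau+k^{-1/2}d(H)$. Consequently,

$$\omega(\mathcal Q_1)=\omega\big(\tfrac12(\mathcal Q_1-\mathcal Q_1)\big)\le\tau+2\le(1+o(1))\sqrt{2\nu}.\qquad∎$$

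Next we transfer Vitale's inequality to Wishart matrices. We apply Lindeberg's replacement method to a smoothed maximum; compare [6].

**Lemma 4.4.** *Let $\mathcal F$ be a nonempty finite set of symmetric matrices of Frobenius norm at most $r$. Let $\alpha\ge1$ and $\alpha r\le c$. If $X\in\Re^{T\times n}$ is standard normal, then*

$$\log\mathbb E\max_{\Xi\in\mathcal F}e^{\langle X^\top X-TI,\Xi\rangle-T\|\Xi\|_F^2}\le\sqrt{2T}\,\omega(\mathcal F)+\frac{\log|\mathcal F|}\alpha+CT\alpha^3r^3.$$

*Proof.* Define

$$\Psi(Y):=\Big(\sum_{\Xi\in\mathcal F}e^{\alpha(\langle Y,\Xi\rangle-T\|\Xi\|_F^2)}\Big)^{1/\alpha}.$$

It lies between the corresponding maximum and $|\mathcal F|^{1/\alpha}$ times that maximum.

Fix $Y$. Let $Z$ be either $\mathbf g\mathbf g^\top-I$ or $\sqrt2H$, with $\mathbf g$ and $H$ standard normal. For probability weights $\pi_\Xi$ depending only on $Y$,

$$\Psi(Y+Z)=\Psi(Y)(1+u)^{1/\alpha},\qquad u:=\sum_\Xi\pi_\Xi(e^{\zeta_\Xi}-1),\qquad\zeta_\Xi:=\alpha\langle Z,\Xi\rangle.$$

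For both choices of $Z$, the $\zeta_\Xi$ are centered and have covariances $2\alpha^2\langle\Xi,\Xi'\rangle$.

Put $\rho:=\alpha r$. Diagonalizing $\Xi$ shows, in both cases, that $\mathbb Ee^{s\zeta_\Xi}\le e^{2s^2\rho^2}$ for $|s|\le1/(4\rho)$. For small $\rho$, Taylor's formula and Minkowski's inequality then give

$$\mathbb Eu=\tfrac12\sum_\Xi\pi_\Xi\mathbb E\zeta_\Xi^2+O(\rho^3),\qquad\mathbb Eu^2=\mathbb E\Big(\sum_\Xi\pi_\Xi\zeta_\Xi\Big)^2+O(\rho^3),\qquad\mathbb E|u|^3=O(\rho^3),$$

with absolute constants. For all $u>-1$ and $\alpha\ge1$, the function $(1+u)^{1/\alpha}$ differs from its quadratic Taylor polynomial by at most $C|u|^3$. Hence the two values of $\mathbb E(1+u)^{1/\alpha}$ are $1+O(\rho^2)$ and differ by $O(\rho^3)$. Their ratio is at most $e^{C\rho^3}$.

Replacing the $T$ independent summands of $X^\top X-TI$ one at a time gives

$$\mathbb E\Psi(X^\top X-TI)\le e^{CT\rho^3}\,\mathbb E\Psi(\sqrt{2T}H).$$

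Apply Lemma 2.3(i) to the set $\sqrt{2T}\mathcal F$. ∎

**Proposition 4.5.** *Fix $t>0$. Under the assumptions of Theorem 4.2, there are numbers $\delta_T\to0$ such that, for all $V\succ0$ and all $m\ge2$,*

$$\mathbb P(N=m,\ G\in\mathcal E)\le(1+t)^{-m}\exp\big(t\lambda+\delta_T(\lambda+m)\big).\tag{4.3}$$

*Proof.* Error terms in this proof may depend on $t$, but not on $V$ or $m$. Fix one set $\Sigma_0+\mathcal Q$ from Lemma 4.3, and let

$$\Omega:=\{G\in\mathcal E:\ N=m,\ \Sigma(G)\in\Sigma_0+\mathcal Q\}.$$

There are $e^{o(\lambda)}$ such sets, so it suffices to prove the bound for each nonempty $\Omega$.

*Step 1: Change of variables.* For $G\in\Omega$, put

$$\Theta:=\Sigma(G)-\Sigma_0,\qquad P:=I+t\Theta,\qquad X:=GP,\qquad\Xi:=\tfrac12(I-P^{-2}).$$

For large $T$, we have $P\succ0$ and $\|\Xi\|_F=O(\varepsilon)$. By Lemma 2.2, the number $\beta$ in Proposition 3.3 is at least

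$$\beta_0:=\frac{1-5\varepsilon}{1+4t\varepsilon}=1-o(1).$$

Let $\varphi$ be the standard normal density on $\Re^{T\times n}$. Since $G=XP^{-1}$,

$$\begin{aligned}\log\frac{\varphi(G)}{(\det P)^T\varphi(X)}&=\langle X^\top X,\Xi\rangle+\frac T2\log\det(I-2\Xi)\\&=\langle X^\top X-TI,\Xi\rangle-T\|\Xi\|_F^2+O(T\varepsilon^3).\end{aligned}$$

Here $T\varepsilon^3=T^{2/5}=o(\lambda)$. Because $\Phi$ is injective, $\Xi$ is a function of $X$ on $\Phi(\Omega)$. Proposition 3.3 and the change of variables formula give

$$(1+t\beta_0)^{m-2}\,\mathbb P(\Omega)\le e^{o(\lambda)}\int_{\Phi(\Omega)}e^{\langle X^\top X-TI,\Xi\rangle-T\|\Xi\|_F^2}\varphi(X)\,dX.\tag{4.4}$$

*Step 2: Reduction to finitely many matrices.* We have $\Xi=f(\Theta)$ for $f(y):=\frac12(1-(1+ty)^{-2})$. This function has Lipschitz constant $(1+o(1))t$ on $[-4\varepsilon,4\varepsilon]$. It has the same Lipschitz bound on $\mathcal Q$ in the Frobenius norm. Indeed, for orthonormal eigenpairs $(\mu_i,\mathbf u_i)$ of $\Theta$ and $(\mu_j',\mathbf u_j')$ of $\Theta'$,

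$$\|f(\Theta)-f(\Theta')\|_F^2=\sum_{i,j}(f(\mu_i)-f(\mu_j'))^2(\mathbf u_i^\top\mathbf u_j')^2.$$

Classify $G\in\Omega$ by $S$ and by the integer parts of $(nT)^2\widehat w_i$, $i\in S$. Since $T\le n^2$ eventually, there are at most $n^{8m}$ classes. Choose one value of $\Xi$ from each nonempty class, and call the resulting set $\mathcal F$. Then $\mathcal F\subset f(\mathcal Q)$, so Lemmas 2.3(ii) and 4.3 give

$$\log|\mathcal F|\le8m\log n,\qquad\omega(\mathcal F)\le(1+o(1))t\sqrt{2\nu}.$$

Two portfolios $\mathbf w,\mathbf w'$ in one class satisfy

$$\|\Sigma_{\mathbf w}-\Sigma_{\mathbf w'}\|_F\le3\|\mathbf w-\mathbf w'\|_1\le3/(nT^2).$$

On $\Phi(\Omega)$ we have $\|X^\top X-TI\|_F=O(nT)$. Replacing $\Xi$ by its representative therefore changes the exponent in (4.4) by $O(1/T)$.

*Step 3: Estimation of the integral.* Take the maximum over $\mathcal F$ and extend the integral to all $X$. Apply Lemma 4.4 with $r=O(\varepsilon)$ and $\alpha=\log^2n$, which is permitted by (1.3). The logarithm of the right side of (4.4) is at most

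$$(1+o(1))t\sqrt{2T}\sqrt{2\nu}+\frac{8m}{\log n}+O(T^{2/5}\log^6n)+o(\lambda)=t\lambda+o(\lambda)+\frac{8m}{\log n}.$$

Since $\beta_0\to1$, this proves (4.3). ∎

*Proof of the upper bounds in Theorem 4.2.* Fix $x>1$, take $t=x-1$, and sum the geometric series (4.3) over $m\ge x\lambda$. By (4.2) and $\lambda=o(T^{3/5})$,

$$\sup_{V\succ0}\mathbb P(N\ge x\lambda)\le\exp\big(-(x\log x-x+1)\lambda+o(\lambda)\big).$$

Since $N\le T+1$, it follows that $\sup_V\mathbb EN\le x\lambda+o(1)$. Now let $x\downarrow1$. ∎

### 4.3. The extremal market.

Now take $V=I$, without the rescaling in (2.2). The portfolio then behaves like a threshold rule on the sample variances. A similar rule for Kelly portfolios of uncorrelated assets appears in [13].

**Proposition 4.6.** *Let the returns be i.i.d. $\mathcal N(0,I)$, and assume (1.3). Fix $x>0$ and $\delta\in(0,1/2)$. Put $m:=\lceil x\lambda\rceil$ and $j:=\lceil(1+\delta)m\rceil$. If $\Pi$ is Poisson with mean $(1-\delta)^2\lambda$, then, for large $T$,*

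$$\mathbb P(N>m)\ge(1-o(1))\,\mathbb P(\Pi\ge j)-e^{-cT^{3/5}}.$$

*Proof.* Let $\eta_i:=\widehat V_{ii}$, with decreasing rearrangement $\eta_{(1)}\ge\dots\ge\eta_{(n)}$. Note that $j=o(n)$, and define $u_i:=\max\{\eta_i-\eta_{(j+1)},0\}$.

Let $\mathcal R$ be the event that every principal submatrix of $\widehat V-I$ of order at most $2j$ has norm at most $\varepsilon$. Apply Lemma 2.3(v) on a $1/4$-net of the unit sphere of each coordinate subspace of dimension $2j$. For large $T$, this gives

$$\mathbb P(\mathcal R^c)\le2(9n)^{2j}e^{-cT\varepsilon^2}\le e^{-cT^{3/5}/2}.$$

*Step 1: On $\mathcal R$, the inequality $\|\mathbf u\|_1\le2(1-\delta)$ implies $N>m$ for large $T$.* Suppose instead that $N\le m$. Put $\mathbf d:=(\widehat V-I)\widehat{\mathbf w}$. The KKT conditions provide a number $\theta$ such that

$$\eta_i-2\widehat w_i-2d_i\le\theta\quad\text{for all } i,\qquad\text{with equality on } S.$$

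Let $J$ index the $j$ largest $\eta_i$. On $\mathcal R$, we have $\|\mathbf d_{J\cup S}\|\le\varepsilon\|\widehat{\mathbf w}\|$. Since $|J\setminus S|\ge\delta m$, some $i\in J\setminus S$ has $|d_i|\le\varepsilon\|\widehat{\mathbf w}\|/\sqrt{\delta m}$. Hence

$$\theta\ge\eta_{(j+1)}-2\varepsilon\|\widehat{\mathbf w}\|/\sqrt{\delta m}.$$

For $i\in S$, it follows that

$$2\widehat w_i\le u_i+v_i,\qquad v_i:=2|d_i|+2\varepsilon\|\widehat{\mathbf w}\|/\sqrt{\delta m}.\tag{4.5}$$

Here $\|\mathbf v_S\|\le2(1+\delta^{-1/2})\varepsilon\|\widehat{\mathbf w}\|$. Also $\|\mathbf u\|_\infty\le2\varepsilon$ on $\mathcal R$. Taking Euclidean norms in (4.5) gives, for large $T$,

$$\|\widehat{\mathbf w}\|\le\|\mathbf u\|\le\sqrt{\|\mathbf u\|_1\|\mathbf u\|_\infty}\le2\sqrt\varepsilon.$$

Summing (4.5) now yields $2\le2(1-\delta)+O(\sqrt m\,\varepsilon^{3/2})$. The last term is at most $T^{-1/20+o(1)}$, a contradiction.

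*Step 2: The probability that $\|\mathbf u\|_1\le2(1-\delta)$.* The $\eta_i$ are independent with density

$$h(y)=h(1)\,y^{-1}e^{-T(y-1-\log y)/2},\qquad h(1)\sim\sqrt{T/(4\pi)}.$$

Let $\Lambda(y):=-\log\mathbb P(\eta_1>y)$. For $y'\ge y>1$, we have $-(\log h)'(y')\ge\frac T2(1-1/y)$. Integrating this bound shows that

$$\Lambda'(y)=\frac{h(y)}{\int_y^\infty h}\ge\frac T2\Big(1-\frac1y\Big).$$

Put $y_0:=1+(2-\delta)\sqrt{\nu/T}$. For large $T$, we obtain

$$\Lambda'(y)\ge(1-\delta)\lambda/2\qquad\text{for all } y\ge y_0.\tag{4.6}$$

Integrating $h$ over $[y_0,y_0+T^{-1/2}]$ and using $y-1-\log y\le(y-1)^2/2$ gives

$$\Lambda(y_0)\le\big((1-\delta/2)^2+o(1)\big)\nu.\tag{4.7}$$

The numbers $\Lambda_i:=\Lambda(\eta_{(i)})$ are exponential order statistics. Set $\Lambda_{n+1}:=0$. By Rényi's representation [18], the variables $\xi_i:=i(\Lambda_i-\Lambda_{i+1})$ are independent standard exponentials. Thus $\Lambda_{j+1}=\sum_{i>j}\xi_i/i$ has mean $(1+o(1))\nu$ and variance at most $1/j$.

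By (4.7), the event $\eta_{(j+1)}\ge y_0$ has probability $1-o(1)$. It is independent of $\xi_1,\dots,\xi_j$. On this event, (4.6) gives

$$\frac{(1-\delta)\lambda}2\|\mathbf u\|_1\le\sum_{i\le j}(\Lambda_i-\Lambda_{j+1})=\sum_{i\le j}\xi_i.$$

Finally, $\mathbb P\big(\sum_{i\le j}\xi_i\le(1-\delta)^2\lambda\big)=\mathbb P(\Pi\ge j)$. Combining this with Step 1 proves the proposition. ∎

*Completion of the proof of Theorem 4.2.* Take $V=I$. If $x<1$ and $\delta$ is small, then $\mathbb P(\Pi\ge j)\to1$. Hence $\mathbb EN\ge(1-o(1))\lambda$.

If $x>1$, put $\mu:=(1-\delta)^2\lambda$. Stirling's formula gives

$$\log\mathbb P(\Pi=j)=-j\log(j/\mu)+j-\mu+O(\log j).$$

This is of order $\lambda$, so the term $e^{-cT^{3/5}}$ in Proposition 4.6 is negligible. Letting $T\to\infty$ and then $\delta\downarrow0$ gives

$$\liminf\lambda^{-1}\log\mathbb P(N\ge x\lambda)\ge-(x\log x-x+1).$$

Both lower bounds match the uniform upper bounds, which proves (i)–(iii). ∎

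For normal returns, the law of $N$ depends only on the shape of the simplex $\{\mathbf a_i\}$. Every market with a common variance and a common correlation gives a regular simplex, so it is asymptotically extremal as well.

## 5. Applications: Short positions, weighted estimators, and backtest bias.

We first return to the question in [17] of when the MDRP is long-only. For the sample portfolio, no covariance structure makes this likely with $o(n^2)$ observations.

**Corollary 5.1.** *Let the returns be i.i.d. $\mathcal N(0,V)$, with $n\to\infty$ and $T=o(n^2)$. Uniformly in $V\succ0$, the probability that $\widehat{\mathrm{DR}}$ has a nonnegative maximizer on $\{\mathbf w:\mathbf 1_n^\top\mathbf w=1\}$ tends to zero.*

*Proof.* Such a maximizer equals $\widehat{\mathbf w}$. Stationarity on the budget hyperplane puts every $\mathbf y_i$ on the boundary of the smallest ball, so $N=n$ by Lemma 2.1. This has probability zero if $n>T+1$. The remaining pairs $(n,T)$ satisfy (1.3) and $n/\lambda\to\infty$, so Theorem 4.2(ii) applies. ∎

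The upper bound also holds when the observations are weighted.

**Corollary 5.2.** *Assume (1.3), and let $G$ be standard normal. Let $W\succ0$ be a $T\times T$ matrix of trace one, independent of $G$, with $\mathbb P(\|W\|_F\le T^{-1/4})\to1$. Use $\widehat V:=V^{1/2}G^\top WGV^{1/2}$ in (1.2). Then, for every fixed $x>1$,*

$$\sup_{V\succ0}\mathbb P(N\ge x\lambda)\to0.$$

*Proof.* Condition on a value of $W$ satisfying the norm bound, and put $\widetilde G:=(TW)^{1/2}G$. The portfolio is $\widehat{\mathbf w}(\widetilde G)$. The map $G\mapsto GP(\widetilde G)$ is conjugate to $\Phi$ by a linear isomorphism. It is therefore injective, with Jacobian determinant $\det\Phi'(\widetilde G)$.

The proof of Proposition 4.5 applies to this map with

$$\mathcal E:=\{G:\ \widetilde G\in\mathcal E_\varepsilon,\ \|G\|_F^2\le2nT\},$$

and none of its estimates depends on $W$. Hence (4.3) holds. Diagonalizing $W$, rotation invariance and Lemma 2.3(v) give

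$$\mathbb P(\widetilde G\notin\mathcal E_\varepsilon)\le2n^2e^{-cT^{1/20}}\to0.$$

Sum (4.3) as before. ∎

This covers exponentially weighted estimators with half-life at least $\sqrt T$. It also covers returns $\sigma_sV^{1/2}\mathbf g_s$ with a common positive volatility process that is stationary, ergodic, independent of $G$, and has a finite fourth moment. In that case $W$ is proportional to $\operatorname{Diag}(\sigma_s^2)$. Multivariate Student returns with more than four degrees of freedom are an example.

Finally, the number of active assets measures how much a backtest must overstate the diversification return.

**Corollary 5.3.** *Under the assumptions of Theorem 4.2, for large $T$ and all $V\succ0$,*

$$\frac{\mathbb E\big[\widehat{\mathrm{DR}}(\widehat{\mathbf w})-\mathrm{DR}(\widehat{\mathbf w})\big]}{\mathrm{DR}(\mathbf w_L^*)}\ge(1-5T^{-1/5})\frac{\mathbb EN-2}T-e^{-cT^{3/5}}.$$

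*Proof.* By (2.1) and (2.2), the left side equals $T^{-1}\mathbb E\langle G^\top G-TI,\Sigma\rangle$. For normal returns, $F=G$ in (4.1). Restrict the left side of (4.1) to $\mathcal E$, and use Lemma 2.2, (4.2), and $0\le N-2\le T$. ∎

## 6. Conclusion.

For normal returns in the range (1.3), the most favorable covariance matrix lets the sample ℓMDRP hold about $2\sqrt{T\log(n/\sqrt T)}$ assets on average. Changing the universe of assets therefore cannot remove the concentration. Substantially more active assets require more data, a different estimator, or a modified problem such as the ridge-regularized one in [17].

Three questions are not settled here. We do not know the sharp constant when $n$ is proportional to $\sqrt T$, nor the sharp constant for the non-normal laws of Theorem 4.1. Corollary 5.1 gives a necessary sample size for a long-only MDRP, but not the exact threshold.
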